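# How Many Samples Does a Push-forward Generative Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generators are usually regularized by bounding their Jacobian, and this is known to limit their ability to fit multimodal distributions. We determine what is gained in return. Consider all push-forwards of a Gaussian, of any latent dimension, by maps into $\mathbb R^d$ whose Jacobian has mean squared Frobenius norm at most $d$ and whose Lipschitz constant is at most a slowly growing function of $d$. With $n=d^\alpha$ samples and $\alpha$ not an integer, we prove that the minimax squared Wasserstein error per coordinate converges to
$$\frac{4}{\big(1+\sqrt{2\lceil\alpha\rceil-1}\big)^2}.$$
Removing the Lipschitz bound allows well separated modes, and raises the exponent of the sample size by at most one. In contrast, if only the Lipschitz constant is constrained, a class that can separate two modes needs exponentially many samples to be learned at the scale of their distance.

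## 1 Introduction

A generative model receives $n$ independent samples of an unknown distribution $\nu$ on $\mathbb R^d$ and must return a distribution $\hat\nu$ close to $\nu$. A *push-forward* model postulates that
$$\nu=g_\#\mu_p,\qquad \mu_p=\mathrm N(0,\mathrm{Id}_p),$$
for some generator $g:\mathbb R^p\to\mathbb R^d$. GANs, VAEs and normalizing flows have this form. So do diffusion models, for which $p$ counts all the injected noise and is much larger than $d$.

Every distribution is a measurable image of a Gaussian, so the postulate is empty until $g$ is constrained. Spectral normalization bounds the Lipschitz constant $\mathrm{Lip}(g)$. Jacobian regularization bounds the *energy*
$$\mathcal E(g)=\int\|Dg\|_F^2\,\mathrm d\mu_p .$$
Salmona et al. (2022) proved that a Lipschitz bound prevents a generator from fitting separated modes, and described a trade-off between expressivity and stability of training. Their theorems measure what the constraint costs. We measure its statistical benefit, by computing how accurately a constrained model can be learned.

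Classical rates of the form $n^{-c/d}$ do not answer this question, since they stay close to one for every realistic sample size. We work with $n$ polynomial in $d$, and we measure the error per coordinate, as one does for images.

**Contributions of the paper.** Our main result, Theorem 1, is the exact limit of the minimax risk. It is a staircase function of $\log n/\log d$, and it requires no assumption on the architecture, the latent dimension or the intrinsic dimension. In Section 3.1 we deduce the exponent of the sample complexity. It is determined up to one unit even when only the energy is bounded, in which case the distributions may be multimodal and satisfy no uniform isoperimetric inequality. In Section 3.2 we find the order of the risk for Lipschitz generators and prove a trade-off between multimodality and sample size. Complete proofs are in the supplementary.

## 2 Related Works

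Limits on the expressivity of Lipschitz generators were obtained by Tanielian et al. (2020) and Salmona et al. (2022), and were extended to moments of the Jacobian by Tam et al. (2026). These results concern approximation and not estimation.

Minimax rates in Wasserstein distance are known for general distributions (Singh and Póczos, 2018) and for smooth densities (Niles-Weed and Berthet, 2022). Rates for smooth generators were obtained by Schreuder et al. (2021) and Stéphanovitch et al. (2024). For Lipschitz generators these bounds become informative only when $n$ is exponential in the latent or ambient dimension. We know of no earlier computation of an exact minimax constant for a nonparametric class of generators.

The closest results concern regression, where the inputs are observed. Bizeul and Klartag (2025) showed that a Lipschitz function of a Gaussian vector is learned with squared error of order $\log d/\log n$. Staircases indexed by polynomial degree appear in kernel regression (Ghorbani et al., 2021), and sharp constants through shrinkage go back to Pinsker (1980). We also use low-degree approximation. In our setting, however, the latent variables are hidden, their dimension is unbounded, and the low-degree part of $g$ cannot be identified from $\nu$. The last fact changes the constant.

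Our proofs borrow the Maurey–Pisier rotation (Pisier, 1986), the cumulative information bound of Yang and Barron (1999), the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and a second moment computation for Gaussian projections in the spirit of Reeves (2017). The factor 2 lost by posterior sampling is familiar from Blau and Michaeli (2018).

## 3 Minimax risk of push-forward models

For $\Lambda\in[1,\infty]$, let $\mathcal G_d(\Lambda)$ be the set of locally Lipschitz maps $g:\mathbb R^p\to\mathbb R^d$, with $p\ge1$ arbitrary, such that
$$\int g\,\mathrm d\mu_p=0,\qquad \mathcal E(g)\le d,\qquad \mathrm{Lip}(g)\le\Lambda .$$
The class $\mathcal G_d(1)$ consists of all centered 1-Lipschitz generators, while $\mathcal G_d(\infty)$ constrains only the energy. Other values of the energy follow by scaling. We write $\nu_g=g_\#\mu_p$ and define
$$R_n(d,\Lambda)=\inf_{\hat\nu}\ \sup_{g\in\mathcal G_d(\Lambda)}\ \frac1d\,\mathbb E\,W_2^2(\hat\nu,\nu_g),$$
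where $W_2$ is the quadratic Wasserstein distance and $\hat\nu$ is any estimator based on $n$ independent samples of $\nu_g$. The risk is nonincreasing in $n$. It is at most 1, by the Gaussian Poincaré inequality and the choice $\hat\nu=\delta_0$.

For an integer $k\geq1$, set
$$\theta_k=\frac{2}{1+\sqrt{2k-1}},\qquad\text{so that}\qquad 1+(1-\theta_k)^2=k\theta_k^2. \tag{1}$$

**Theorem 1.** *Fix an integer $k\ge1$ and $\eta>0$. Let $d\to\infty$, with $n$ and $\Lambda\in[1,\infty]$ depending on $d$.*

*(a) If $n\ge\min(\Lambda^2,d)\,d^{k-1+\eta}$, then $\limsup R_n(d,\Lambda)\le\theta_k^2$.*

*(b) If $n\le d^{k-\eta}$ and $\Lambda\to\infty$, then $\liminf R_n(d,\Lambda)\ge\theta_k^2$.*

*In particular, suppose that $\Lambda\to\infty$, $\Lambda=d^{o(1)}$ and $n=d^{\alpha+o(1)}$, where $\alpha>0$ is not an integer. Then*
$$R_n(d,\Lambda)\longrightarrow\frac{4}{\big(1+\sqrt{2\lceil\alpha\rceil-1}\big)^2}.$$

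*Sketch of proof.* For (a), the minimax theorem lets us assume that $g$ is random. We reduce the latent dimension to $d^{1+o(1)}$, so that the part of the generator of degree below $k$ is described by $d^{k+o(1)}$ bits. These bits cannot be learned, but we show that revealing them hardly moves the predictive distribution. The estimator is the predictive distribution contracted by the factor $1-\theta_k$.

For (b), the data are Gaussian except on a hidden subspace of dimension about $\theta_kd$. There they lie on a thin set, the image of a random map of degree $k$. With fewer than $d^{k-\eta}$ samples, neither the set nor the subspace can be located. ∎

The first steps of the staircase are as follows.

| $\alpha$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|---|
| limiting risk | $1$ | $0.536$ | $0.382$ | $0.301$ | $0.25$ |

Discarding the Hermite components of degree at least $k$ of a known generator costs at most $1/k$ per coordinate. The risk $\theta_k^2$ is strictly larger for $k\ge2$, and $k\theta_k^2$ increases to 2.

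### 3.1 Number of samples for a prescribed accuracy

Let $n^*(\varepsilon)$ be the least $n$ such that $R_n(d,\Lambda)\le\varepsilon^2$.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$ such that $K=2/\varepsilon^2-2/\varepsilon+1$ is not an integer, and let $d\to\infty$. If $\Lambda\to\infty$ and $\Lambda=d^{o(1)}$, then*
$$n^*(\varepsilon)=d^{\lfloor K\rfloor+o(1)} .$$
*If $\Lambda=\infty$, then $d^{\lfloor K\rfloor-o(1)}\le n^*(\varepsilon)\le d^{\lfloor K\rfloor+1+o(1)}$.*

In both cases the exponent is asymptotic to $2/\varepsilon^2$ as $\varepsilon\to0$.

### 3.2 Lipschitz generators and the cost of multimodality

Up to constants, the same law holds for every $\Lambda$ and far beyond polynomial sample sizes.

**Theorem 3.** *There are universal constants $c,C,d_0>0$ such that the following holds for $d\ge d_0$.*

*(a) For all $\Lambda\in[1,\infty]$ and $d\le n\le e^{\sqrt d}$,*
$$c\,\frac{\log d}{\log n}\le R_n(d,\Lambda)\le C\,\frac{\log d}{\log n}.$$

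*(b) If $n\le e^{d/10}$, every estimator satisfies $\sup_{g\in\mathcal G_d(1)}\mathbb E\,W_1(\hat\nu,\nu_g)\ge c$.*

*Sketch of proof.* The upper bound is the argument of Theorem 1 with a growing degree. For the lower bounds, the data lie on the graph of a random map of high degree. This map is made Lipschitz by changing it on a set of exponentially small measure. ∎

The two regularizations therefore give the same rate at the same scale. They differ when the model must separate modes.

**Corollary 4.** *(a) Let $d\geq d_0$ and let $\nu$ give mass $1/2$ to each of two sets at distance $\Delta$. Suppose that some $L$-Lipschitz push-forward is within total variation $1/10$ of $\nu$. Then, for $n\le e^{d/10}$, the minimax $W_1$ risk over $L$-Lipschitz push-forwards is at least $c\Delta$.*

*(b) Fix $\beta,\varepsilon\in(0,1)$. Let $\nu$ be the balanced mixture of $\nu_{g_1+m}$ and $\nu_{g_2-m}$, where $g_1,g_2\in\mathcal G_d(\infty)$ and $|m|\le\sqrt d$. Then $\nu$ is within total variation $\beta$ of a centered push-forward of energy at most $3d/\beta$. For large $d$, the class of all such push-forwards can be learned with $\mathbb EW_2^2\le\varepsilon^2d$ from $d^{\,6/(\beta\varepsilon^2)+2}$ samples.*

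Take for instance two modes at distance of order $\sqrt d$, and ask for a small fixed error per coordinate. A Lipschitz ball large enough to fit these modes requires exponentially many samples. An energy ball large enough to fit them requires polynomially many.

## 4 Discussion

In high dimension, the statistical complexity of a push-forward model is governed by the mean squared Frobenius norm of its Jacobian. A few very large singular values are enough to separate modes, and they cost at most a factor $d^{1+o(1)}$ in sample size. For estimation, the conflict between multimodality and regularization thus comes from the choice of the operator norm. The optimal estimator that we construct contracts its samples toward the mean, which recalls the truncation used in large GANs (Brock et al., 2019).

The results have limits. When $\Lambda=\infty$, we locate each step of the staircase only up to a factor $d^{1+o(1)}$. When $\Lambda$ is fixed, we obtain the order of the risk but not its constant. Finally, our estimator is not computationally efficient, and the cryptographic lower bounds of Chen et al. (2022) suggest that this may be unavoidable.

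---

## S1 Organization of the supplementary

Section S2 states the classical results that we use. Section S3.1 proves the upper bounds of Theorems 1 and 3. Sections S3.2 and S3.3 prove their lower bounds, and Section S3.4 proves the corollaries. The letters $c,C$ denote positive constants that may change from line to line. They are universal, except in Section S3.2.

## S2 Classical results

**(T1) Gaussian inequalities** (Bakry et al., 2014). Under $\mu_p$,
$$\mathrm{Var}(v)\le\mathbb E|\nabla v|^2,\qquad \mathrm{Ent}(v^2)\le2\,\mathbb E|\nabla v|^2,\qquad W_2^2(\lambda,\mu_p)\le2\,\mathrm{KL}(\lambda\|\mu_p).$$
An $L$-Lipschitz function exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. A polynomial $P$ of degree $k$ satisfies $\|P\|_l\le(l-1)^{k/2}\|P\|_2$ for $l\ge2$. A Chernoff bound gives $\mu_p(|z|<\sqrt p/2)\le e^{-0.3p}$.

**(T2) Wasserstein distance** (Ambrosio et al., 2008, in particular Theorem 8.3.1). The function $W_2^2$ is convex under mixtures. If a square integrable process $(Y_t)$ has $C^1$ paths with uniformly bounded derivative, then the $W_2$ distance between the laws of $Y_0$ and $Y_T$ is at most $\int_0^T\|\mathbb E[\dot Y_t\mid Y_t]\|_2\,\mathrm dt$.

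**(T3) Rotations** (Meckes, 2019, Chapter 5). If $\Psi$ is $L$-Lipschitz on $SO(d)$ for the Frobenius norm, then under the Haar measure $\log\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le Ct^2L^2/d$. Hence every probability measure $\lambda$ satisfies $\int\Psi\,\mathrm d\lambda\le\mathbb E\Psi+CL\sqrt{\mathrm{KL}(\lambda\|\mathrm{Haar})/d}$.

**(T4) Gaussian suprema** (Vershynin, 2018). If $W$ is a standard Gaussian matrix with $q$ rows and $\xi$ is a standard Gaussian vector, Chevet's inequality gives
$$\mathbb E\sup_{t\in\mathcal T}|Wt|\le C\Big(\sqrt q\,\sup_{\mathcal T}|t|+\mathbb E\sup_{\mathcal T}\langle\xi,t\rangle\Big).$$
By the Sudakov–Fernique inequality, the expected supremum of a centered Gaussian process increases with its $L^2$ increments.

For $A\in\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_j}$, let $\|A\|_{\rm inj}$ be the supremum of $\langle A,u_1\otimes\dots\otimes u_j\rangle$ over unit vectors. If $A$ is centered Gaussian with covariance at most the identity, a union bound over $1/(2j)$-nets gives $\mathbb E\|A\|_{\rm inj}\le C_j\sqrt{n_1+\dots+n_j}$.

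**(T5) Minimax theorem** (Fan, 1953). Let $\ell(a,\pi)$ be convex and continuous in $a$ on a compact convex set, and affine in $\pi$ on a convex set. Then $\min_a\sup_\pi\ell=\sup_\pi\min_a\ell$.

## S3 Proofs of the theoretical results

### S3.1 Proof of the upper bounds

Throughout this section $3\le d\le n\le e^{\sqrt d}$, so that $1\le d/\log n$. Let $\mathsf B$ be the ball of radius $n$ in $\mathbb R^d$, and let $T$ be the projection onto it. Fix a 1-net of $\mathsf B$ with at most $(3n)^d$ points, and let $Q(x)$ be a net point nearest to $T(x)$. Set
$$\omega(\tau)=\frac1{\log(e+1/\tau)} .$$
This function is increasing and satisfies $\omega(\sqrt{2\tau})\le C\omega(\tau)$.

**Lemma S1.** *Let the law of $X$ be a mixture of measures $\nu_g$ with $g\in\mathcal G_d(\infty)$. For every event $\mathsf E$ of probability at most $\tau$,*
$$\mathbb E\big[(1+|X|)^2\mathbf 1_{\mathsf E}\big]\le Cd\,\omega(\tau).$$
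*In particular, $\mathbb E|X-T(X)|^2$ and $\mathbb E|X-Q(X)|^2$ are at most $Cd/\log n$.*

*Proof.* The Poincaré inequality gives $\mathbb E|X|^2\le d$, so we may assume $\tau\le1/2$. Put $r^2=d/\sqrt\tau$ and $v=(|g|-r)_+$. Then $\mu_p(v>0)\le\sqrt\tau$. Jensen's inequality and (T1) give
$$\log(1/\sqrt\tau)\,\mathbb Ev^2\le\mathrm{Ent}(v^2)\le2d .$$
Averaging over the mixture,
$$\mathbb E|X|^2\mathbf 1_{\mathsf E}\le2r^2\tau+2\,\mathbb E(|X|-r)_+^2\le2d\sqrt\tau+\frac{8d}{\log(1/\tau)} .$$
For the last claim take $\mathsf E=\{|X|>n\}$, which has probability at most $1/n$. ∎

The next lemma reduces the latent dimension without increasing the energy to leading order. Let $q=\lceil d\log^2n\rceil$, and let $\sigma$ be the uniform measure on $S^{q-1}$. For $G\in L^2(\sigma;\mathbb R^d)$, denote by $G_j$ its component on spherical harmonics of degree $j$, and by $\|G\|$ its norm.

**Lemma S2.** *For every $g\in\mathcal G_d(\infty)$ there is a random map $G:S^{q-1}\to\mathsf B$ such that*
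$$\mathbb E\,W_2^2(G_\#\sigma,\nu_g)\le\frac{Cd}{\log n},\qquad \mathbb E\sum_{j\ge0}\max(j,1)\,\|G_j\|^2\le d+\frac{Cd}{\log n}.$$

*Proof.* Apply the Ornstein–Uhlenbeck semigroup to $T\circ g$ for a short time. By Lemma S1, this gives a smooth map $\bar g:\mathbb R^p\to\mathsf B$ with bounded derivative, with $\mathcal E(\bar g)\le d$, and with $\int|\bar g-g|^2\mathrm d\mu_p\le Cd/\log n$. Let $M$ be a standard Gaussian $p\times q$ matrix, and set $G(u)=\bar g(Mu)$. Below, $U$ and $U'$ are independent with law $\sigma$.

*Energy.* For a unit vector $u$, the vector $Mu$ has law $\mu_p$ and is independent of $M(\mathrm{Id}-uu^\top)$. Hence
$$\mathbb E\sum_jj(j+q-2)\|G_j\|^2=\mathbb E\int\|\nabla_{S^{q-1}}G\|_F^2\,\mathrm d\sigma=(q-1)\,\mathcal E(\bar g),$$
and so $\mathbb E\sum_jj\|G_j\|^2\le d$. If $\bar g_j$ are the Hermite components of $\bar g$, then
$$\mathbb E\|G_0\|^2=\sum_j\mathbb E\langle U,U'\rangle^j\,\|\bar g_j\|_2^2\le|\bar g_0|^2+\frac dq\le\frac{Cd}{\log n}.$$

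*Distance.* Let $\xi$ be an independent vector in $\mathbb R^d$ with density proportional to $(1+|y|)^{-2d-2}$. A beta integral gives $\mathbb E|\xi|^2=1$. Let $\lambda_M$ be the law of $\bar g(MU)+\xi$ given $M$. Take an independent copy $M'$ of $M$, and put
$$M_t=\cos t\,M+\sin t\,M',\qquad Y_t=\bar g(M_tU)+\xi .$$

The conditional law $\pi$ of $U$ given $(Y_t,M,M')$ depends only on $(Y_t,M_t)$. Its density with respect to $\sigma$ is at most $(1+2n)^{2d+2}$, because $\bar g$ takes values in $\mathsf B$. For a unit vector $w$, comparison with Gaussian moments gives $\int e^{q\langle w,u\rangle^2/4}\mathrm d\sigma\le\sqrt2$. By Jensen's inequality,
$$\sup_{|w|=1}\int\langle w,u\rangle^2\,\mathrm d\pi(u)\le\frac{Cd\log n}{q}\le\frac C{\log n}.$$

Write $A(u)=D\bar g(M_tu)$. The matrix $\dot M_t$ is standard Gaussian and independent of $(Y_t,M_t)$. Averaging over it and then applying the Cauchy–Schwarz inequality gives
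$$\mathbb E\Big|\int A(u)\dot M_tu\,\mathrm d\pi\Big|^2=\mathbb E\sum_{a,i}\Big|\int A_{ai}(u)\,u\,\mathrm d\pi\Big|^2\le\frac C{\log n}\,\mathbb E\int\|A\|_F^2\,\mathrm d\pi=\frac{C\,\mathcal E(\bar g)}{\log n}.$$
The integral on the left is $\mathbb E[\dot Y_t\mid Y_t,M,M']$. Applying (T2) on $[0,\pi/2]$, conditionally on $(M,M')$, we obtain $\mathbb EW_2^2(\lambda_M,\lambda_{M'})\le Cd/\log n$.

By convexity, the same bound holds with $\lambda_{M'}$ replaced by its mean, which is the convolution of $\nu_{\bar g}$ with the law of $\xi$. Removing $\xi$ from both measures and replacing $\bar g$ by $g$ changes the distance by at most $C\sqrt{d/\log n}$. ∎

We now take $g$ random, with finitely many possible values in $\mathcal G_d(\Lambda)$. By adding unused coordinates, we may give them a common latent dimension $p$. Let $F$ be a random variable with at most $e^H$ values. Let $Z_1,Z_2,\dots$ be independent with law $\mu_p$ and independent of $(g,F)$, and put $Y_i=Q(g(Z_i))$.

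**Lemma S3.** *Set $\kappa=2H/n$ and $\iota=2d\log(3n)/n$. There is an integer $0\le t<n$ with the following property. Let $D=(Y_1,\dots,Y_t)$, and let $\rho$ and $\rho_F$ be the laws of $Y_{t+1}$ given $D$ and given $(D,F)$ respectively. Then*
$$\mathbb E\,W_2^2(\rho_F,\rho)\le C\min\big\{d\,\omega(\kappa),\ \Lambda^2(1+\kappa)+d\,\omega(\iota)\big\}.$$

*Proof.* The chain rule for mutual information gives $\sum_{t<n}I(F;Y_{t+1}\mid Y_{\le t})\le H$. Let $h_t$ be the conditional entropy of $Y_{t+1}$ given $Y_{\le t}$. By exchangeability,
$$I(Y_{t+1};Y_{t+2}\mid Y_{\le t})=h_t-h_{t+1},$$
and these terms sum to at most $d\log(3n)$. Hence some $t<n$ satisfies both
$$\mathbb E\,\mathrm{KL}(\rho_F\|\rho)\le\kappa,\qquad \mathbb E\,\mathrm{KL}(P\|\rho\otimes\rho)\le\iota,$$
where $P$ is the law of $(Y_{t+1},Y_{t+2})$ given $D$.

By Pinsker's inequality, $\rho_F$ and $\rho$ can be coupled so that they disagree with overall probability at most $\sqrt{\kappa/2}$. Since $|Q(x)|\le1+|x|$, Lemma S1 gives the first bound.

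For the second bound, assume $\Lambda<\infty$ and fix $D$. We claim that the two marginals $S_1,S_2$ of any probability measure $S$ on pairs of net points satisfy
$$W_2^2(S_1,S_2)\le8\Lambda^2\,\mathrm{KL}(S\|P)+8. \tag{S1}$$
To see this, multiply the law of $(g,Z_{t+1},Z_{t+2})$ given $D$ by the density $\frac{\mathrm dS}{\mathrm dP}(Y_{t+1},Y_{t+2})$. Let $\lambda_1,\lambda_2$ be the new conditional laws of the two latent vectors given $g$. The chain rule and the superadditivity of relative entropy with respect to a product measure give
$$\mathbb E\big[\mathrm{KL}(\lambda_1\|\mu_p)+\mathrm{KL}(\lambda_2\|\mu_p)\big]\le\mathrm{KL}(S\|P),$$
where the expectation is under the new law of $g$. By (T1), $\mathbb EW_2^2(\lambda_1,\lambda_2)\le4\,\mathrm{KL}(S\|P)$. Since $|Q(g(z))-Q(g(z'))|\le\Lambda|z-z'|+2$, this proves (S1).

Let $\mathsf A=\{(y,y'):P(y,y')\ge\rho(y)\rho(y')/2\}$. Put $w=(\rho_F\otimes\rho)(\mathsf A)$ and, if $w>0$, let $S$ be $\rho_F\otimes\rho$ conditioned on $\mathsf A$. Then
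$$w\,\mathrm{KL}(S\|P)\le w\log\frac2w+\sum_y\rho_F(y)\log_+\frac{\rho_F(y)}{\rho(y)}\le\mathrm{KL}(\rho_F\|\rho)+2 .$$
In the coupling $\rho_F\otimes\rho$, replace the part $wS$ by $w$ times an optimal coupling of $S_1$ and $S_2$. The marginals do not change, so
$$W_2^2(\rho_F,\rho)\le8\Lambda^2\big(\mathrm{KL}(\rho_F\|\rho)+2\big)+8+\int_{\mathsf A^c}|y-y'|^2\,\mathrm d(\rho_F\otimes\rho).$$

Averaging over $F$ turns $\rho_F\otimes\rho$ into $\rho\otimes\rho$. Moreover $(\rho\otimes\rho)(\mathsf A^c)\le2\,d_{\rm TV}(P,\rho\otimes\rho)$, whose mean over $D$ is at most $\sqrt{2\iota}$. By Lemma S1, the last integral has mean at most $Cd\,\omega(\iota)$. ∎

**Proposition S4.** *Let $k\ge2$ and $H=d(q+1)^{k-1}\log(3n)$. With $\kappa$ and $\iota$ as in Lemma S3,*
$$\sqrt{R_n(d,\Lambda)}\le\theta_k+C\Big(\frac1{\log n}+\min\Big\{\omega(\kappa),\ \frac{\Lambda^2(1+\kappa)}d+\omega(\iota)\Big\}\Big)^{1/2}.$$

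*Proof.* Consider the estimators that map the quantized sample $(Y_1,\dots,Y_n)$ to a probability measure on $\mathsf B$. They form a compact convex set, on which the risk at each $g$ is convex and continuous. By (T5), it suffices to bound the Bayes risk of every finitely supported prior on $\mathcal G_d(\Lambda)$.

Draw $g$ from such a prior, and then draw $G$ as in Lemma S2, independently of the $Z_i$. Write $G=f+h$, where $f=\sum_{j<k}G_j$. The map $f$ lies in the ball of radius $n$ of a Euclidean space of dimension at most $d(q+1)^{k-1}$. This ball has a 1-net with at most $e^H$ points. Let $F$ be a net point nearest to $f$, and take $D,\rho,\rho_F$ from Lemma S3.

Write $\theta=\theta_k$ and $a=1-\theta$, and let $a_\#$ denote the push-forward by $x\mapsto ax$. Our estimator is $\hat\nu=a_\#\rho$, which depends only on the data and the prior.

Let $(g',G')$ be a conditionally independent copy of $(g,G)$ given $(D,F)$, and write $G'=f'+h'$. Then $\rho_F=\mathbb E[Q_\#\nu_{g'}\mid D,F]$. The triangle inequality, convexity, and Lemmas S1 and S2 give
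$$\big(\mathbb EW_2^2(\nu_g,\hat\nu)\big)^{1/2}\le\big(\mathbb E\|G-aG'\|^2\big)^{1/2}+\big(\mathbb EW_2^2(\rho_F,\rho)\big)^{1/2}+C\sqrt{d/\log n}.$$

It remains to bound the first term. We have
$$G-aG'=\theta f+(h-ah')+a(f-f').$$
The first two summands are orthogonal. The third has norm at most 2, because $f$ and $f'$ share the net point $F$. Also $\mathbb E\langle h,h'\rangle=\mathbb E\|\mathbb E[h\mid D,F]\|^2\ge0$. By (1) and Lemma S2,
$$\mathbb E\|\theta f+h-ah'\|^2\le\theta^2\,\mathbb E\|f\|^2+(1+a^2)\,\mathbb E\|h\|^2=\theta^2\,\mathbb E\big[\|f\|^2+k\|h\|^2\big]\le\theta^2\Big(d+\frac{Cd}{\log n}\Big).$$
Lemma S3 completes the proof. ∎

**Proof of Theorem 1(a).** The case $k=1$ is the bound $R_n\le1$. Let $k\ge2$. By monotonicity we may take $\eta<1$ and $n=\lceil\min(\Lambda^2,d)\,d^{k-1+\eta}\rceil$. Then $H=d^{k+o(1)}$ and $\iota\to0$.

If $\Lambda^2\ge d^{1-\eta/2}$, then $\kappa\le d^{-\eta/2+o(1)}$. Otherwise $\Lambda^2(1+\kappa)/d\le d^{-\eta/2+o(1)}$. In both cases the error term of Proposition S4 tends to zero. ∎

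**Proof of the upper bound in Theorem 3(a).** Take $k=\lfloor\log n/(6\log d)\rfloor$. If $k\le1$, use $R_n\le1$. Otherwise $q+1\le d^3$, so $H\le d^{3k-2}\log(3n)\le\sqrt n$ and $\omega(\kappa)\le C/\log n$. Since $\theta_k^2<2/k$, Proposition S4 gives the result. ∎

### S3.2 Proof of Theorem 1(b)

Fix $\delta\in(0,1/2)$. In this section constants may depend on $k$ and $\eta$. Put $\theta=\theta_k$ and
$$m=\lfloor\theta d\rfloor,\qquad p=\Big\lceil\frac d{\min(\Lambda,\log d)}\Big\rceil,\qquad N=p^k,\qquad s=\frac{1-\delta}{1+(k-1)\theta}.$$
Thus $p=o(d)$ and $n/N\le d^{-\eta+o(1)}$.

**Step 1: the prior.** On $\mathbb R^p$ let $\chi(z)=z/\max(|z|,\sqrt p/2)$, which is $2/\sqrt p$-Lipschitz. For $z=(z^1,\dots,z^k)\in\mathbb R^{kp}$, set
$$\psi(z)=\chi(z^1)\otimes\dots\otimes\chi(z^k)\in\mathbb R^N.$$
For $Z\sim\mu_{kp}$, $v\in\mathbb R^N$ and $l\ge2$, we have
$$\mathbb E\langle\psi(Z),v\rangle^2\le\frac{|v|^2}N,\qquad\|\langle\psi(Z),v\rangle\|_l\le\min(1,l/p)^{k/2}\,|v|. \tag{S2}$$
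Indeed, $|\langle\psi(Z),v\rangle|$ is at most $|\langle\bigotimes_jZ^j/|Z^j|,v\rangle|$. Multiplying the latter by the independent factor $\prod_j|Z^j|$, whose $L^l$ norm is at least $p^{k/2}$, gives the absolute value of a Gaussian polynomial of degree $k$ and $L^2$ norm $|v|$. So (S2) follows from (T1).

Let $W$ be a standard Gaussian $m\times N$ matrix. Let $O=(O_1,O_2)$ be an independent Haar rotation of $\mathbb R^d$, where $O_1$ consists of the first $m$ columns. The prior is the law of
$$g(z,z')=\sqrt s\,\big(O_1W\psi(z)+O_2z'\big),\qquad z'\in\mathbb R^{d-m}.$$

We check that $g\in\mathcal G_d(\Lambda)$ with probability $1-o(1)$.

- The map $g$ is centered, since $\chi$ is odd.
- We have $\|D\chi(z)\|_F^2\le p/|z|^2$, so $\mathcal E(\psi)\le kp/(p-2)$. The energy of $W\psi$ is a sum of $m$ independent nonnegative Gaussian quadratic forms of mean $\mathcal E(\psi)$. By Chebyshev's inequality, $\mathcal E(g)\le s(km+d-m)+o(d)\le d$ with probability $1-o(1)$.
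- Changing one factor at a time gives $\mathrm{Lip}(W\psi)\le2\sqrt{k/p}\,\|W\|_{\rm inj}$. By (T4), this has mean at most $C\sqrt{d/p}\le C\sqrt\Lambda$. If $\Lambda<\infty$, it exceeds $\Lambda$ with probability at most $C/\sqrt\Lambda$.

Fix an estimator. We may assume that its second moment is always at most $4d$, since otherwise $\delta_0$ is closer to every measure of the class. Moreover, $\int|x|^2\mathrm d\nu_g\le\|W\|_F^2/N+d$, which has $L^2$ norm $O(d)$. The event $g\notin\mathcal G_d(\Lambda)$ therefore contributes $o(d)$ to $\mathbb EW_2^2(\hat\nu,\nu_g)$, and it suffices to bound this expectation from below.

From now on we divide all vectors by $\sqrt s$. The samples are $X_i=O_1W\psi(Z_i)+O_2Z_i'$, and we call their conditional law $\nu$. The second moment of $\nu$ has mean $d-o(d)$. We write that of $\hat\nu$ as $b^2d$, where $0\le b=b(\hat\nu)\le C$. Expanding the square,
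$$W_2^2(\hat\nu,\nu)\ge b^2d+\int|x|^2\mathrm d\nu-2\Psi_1-2\Psi_2, \tag{S3}$$
where
$$\Psi_1=\sup\mathbb E\langle Y,O_1W\psi(Z)\rangle,\qquad\Psi_2=\sup\mathbb E\langle Y,O_2Z'\rangle .$$
Here $W$, $O$ and $\hat\nu$ are held fixed. The suprema run over the couplings of $Y\sim\hat\nu$ with $Z\sim\mu_{kp}$ and with $Z'\sim\mu_{d-m}$ respectively.

**Step 2: the thin set is not found.** Let $\Pi$ be the orthogonal projection onto the span of $\psi(Z_1),\dots,\psi(Z_n)$. Split $W=W\Pi+W(\mathrm{Id}-\Pi)$. By (S2),
$$\Psi_1\le b\sqrt d\,\frac{\|W\Pi\|_F}{\sqrt N}+\int\big\|(\mathrm{Id}-\Pi)W^\top O_1^\top y\big\|_{\rm inj}\,\mathrm d\hat\nu(y).$$
We have $\mathbb E\|W\Pi\|_F^2\le mn$. Now condition on the latent vectors of the sample, on $O$ and on $W\Pi$. This fixes $\hat\nu$, while the tensor in the integral remains centered Gaussian with covariance at most $|y|^2\mathrm{Id}$. By (T4),
$$\mathbb E\Psi_1\le Cd\sqrt{n/N}+C\sqrt{pd}=o(d). \tag{S4}$$

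If $k=1$, then $m=d$ and $\Psi_2=0$, so (S6) below is trivial. In Steps 3 and 4 we assume $k\ge2$.

**Step 3: the sample says little about $O$.** Write $\psi_i=\psi(Z_i)$. These vectors are almost surely linearly independent, since $n\le N$ and the law of $\psi(Z)$ charges no linear hyperplane. Let $\Pi_i$ be the projection onto the span of $\psi_1,\dots,\psi_{i-1}$, and set
$$u_i=\Pi_i\psi_i,\qquad\xi_i=\frac{W(\psi_i-u_i)}{|\psi_i-u_i|},\qquad\mathcal F_i=\sigma(Z_1,\dots,Z_{i-1},W\Pi_i).$$
The vector $\xi_i$ has law $\mu_m$ and is independent of $(\mathcal F_i,Z_i)$.

Let $r=p/(24d)$. Put $\tilde u_i=u_i$ if $|\psi_i|=1$ and $|u_i|\le r$, and $\tilde u_i=0$ otherwise. Define
$$V_i=W\tilde u_i+\sqrt{1-|\tilde u_i|^2}\,\xi_i,\qquad\tilde X_i=O_1V_i+O_2Z_i' .$$
Applying (S2) to an orthonormal basis of the range of $\Pi_i$ gives $\||u_i|\|_l\le l^{k/2}\sqrt{n/N}$. With $l$ a large constant, Markov's inequality gives $\mathbb P(|u_i|>r)=o(1/n)$. Also $\mathbb P(|\psi_i|<1)\le ke^{-0.3p}$. So with probability $1-o(1)$, we have $\tilde X_i=X_i$ for all $i$.

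Compare the law of $\tilde X=(\tilde X_1,\dots,\tilde X_n)$ given $O$ with the standard Gaussian law. Rotation invariance, the chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$I(O;\tilde X)\le\mathrm{KL}\big(\mathrm{law}(V_1,\dots,V_n)\,\|\,\mu_{mn}\big)\le\sum_i\mathbb E\,\chi^2\big(\mathrm{law}(V_i\mid\mathcal F_i)\,\|\,\mu_m\big).$$

By Mehler's formula, the density of $\mathrm N(\langle w,u\rangle,1-|u|^2)$ with respect to $\mu_1$ is
$$\ell_u(x,w)=\sum_j|u|^j\,\mathrm h_j(x)\,\mathrm h_j(\langle w,u/|u|\rangle),$$
where the $\mathrm h_j$ are the orthonormal Hermite polynomials and $\ell_0=1$. For independent standard Gaussian $x$ and $w$, it follows that $\mathbb E\,\ell_u\ell_{u'}=(1-\langle u,u'\rangle)^{-1}$. The rows of $W$ are independent, so the $i$-th term of the sum equals
$$\mathbb E(1-S)^{-m}-1,\qquad S=\langle\tilde u_i,\tilde u_i'\rangle,$$
where $\tilde u_i'$ is a conditionally independent copy of $\tilde u_i$ given $\Pi_i$.

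The variable $S$ is symmetric and $|S|\le1/2$. Taylor's formula gives
$$\mathbb E(1-S)^{-m}-1\le4m^2\,\mathbb E\big[S^2e^{2m|S|}\big]\le4m^2\,\|S\|_4^2\,\big(\mathbb Ee^{4m|S|}\big)^{1/2}.$$
Since $|S|\le|\langle\psi_i,\tilde u_i'\rangle|$ and $k\ge2$, (S2) gives $\|S\|_4^2\le C/N$ and $\|S\|_l\le rl/p$ for $l\ge2$. As $4mr/p\le1/6$, expanding the exponential gives $\mathbb Ee^{4m|S|}\le C$. We conclude that
$$I(O;\tilde X)\le Cd^2n/N=o(d^2). \tag{S5}$$

**Step 4: the subspace is not found.** For fixed $\hat\nu$, the function $O\mapsto\Psi_2$ is $b\sqrt d$-Lipschitz for the Frobenius norm. By the Cauchy–Schwarz inequality, its Haar mean is at most
$$\sqrt{d-m}\,\Big(\mathbb E\int|O_2^\top y|^2\,\mathrm d\hat\nu(y)\Big)^{1/2}=b(d-m).$$
Suppose first that the estimator is applied to $\tilde X$. Using (T3) for the law of $O$ given $\tilde X$, we get $\mathbb E[\Psi_2-b(d-m)]\le C\sqrt{I(O;\tilde X)}$. The quantity $\Psi_2-b(d-m)$ is always $O(d)$, and $\tilde X=X$ with probability $1-o(1)$. By (S5), the estimator applied to $X$ therefore satisfies
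$$\mathbb E\Psi_2\le(1-\theta)\,d\;\mathbb Eb+o(d). \tag{S6}$$

**Conclusion.** By (S3), (S4) and (S6),
$$\frac1d\,\mathbb EW_2^2(\hat\nu,\nu)\ge\mathbb E\big[b^2+1-2(1-\theta)b\big]-o(1)\ge2\theta-\theta^2-o(1).$$
Identity (1) is equivalent to $2\theta-\theta^2=\theta^2(1+(k-1)\theta)$. Restoring the factor $s$ gives $\liminf R_n(d,\Lambda)\ge(1-\delta)\theta_k^2$. Letting $\delta\to0$ proves (b). The last statement of Theorem 1 follows from (a) and (b) with $k=\lceil\alpha\rceil$. ∎

### S3.3 Proof of the lower bounds in Theorem 3

**Proposition S5.** *Let $d$ be large, let $q=\lfloor d/2\rfloor$, and let $k\le q$ be odd. If $n\le(q/k)^k/100$ and $n\le e^{q/4}$, then every estimator satisfies*
$$\sup_{g\in\mathcal G_d(1)}\mathbb E\,W_1(\hat\nu,\nu_g)\ge c\sqrt{d/k}.$$

*Proof.* Let $W$ be a standard Gaussian $q\times q^k$ matrix, and set $h(u)=Wu^{\otimes k}$ for $u\in S^{q-1}$. Call $u$ *good* if
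$$|h(v)-h(u)|\le C_0\sqrt{kq}\,|v-u|\qquad\text{for all }v\in S^{q-1}.$$

**Step 1: for a suitable universal $C_0$, each $u$ is good with probability at least $1-e^{-q}$.** On the sphere, $|v^{\otimes k}-w^{\otimes k}|\le\sqrt k\,|v-w|$. By (T4), the supremum of $|h(v)-h(u)|$ over the geodesic ball of radius $t$ around $u$ has mean at most $Ct\sqrt{kq}$. It is a $t\sqrt k$-Lipschitz function of $W$, so it exceeds $(C+2)t\sqrt{kq}$ with probability at most $e^{-2q}$. A union bound over $t=2^{-j}$ for $-2\le j\le q^2$ handles all $v$ at geodesic distance at least $t_0=2^{-q^2}$ from $u$.

For smaller distances, let $\gamma$ be a unit speed geodesic starting at $u$. The second derivative of $h\circ\gamma$ has norm at most $k^2\|W\|_F$. So for $t\le t_0$, the quotient $(h(\gamma(t))-h(u))/t$ is within $k^2\|W\|_F\,t_0$ of its value at $t_0$. By Markov's inequality, $\|W\|_F\le e^qq^k$ except with probability $e^{-2q}$, and then this error is at most 1. This proves the claim.

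**Step 2: the generators.** Let
$$\mathsf A=\{z:|z|\ge\sqrt q/2,\ z/|z|\text{ is good}\},\qquad f(z)=\frac{h(z/|z|)}{2C_0\sqrt k}.$$
Then $\mathbb E\mu_q(\mathsf A^c)\le2e^{-0.3q}$, and
$$|f(z)-f(z^*)|\le|z-z^*|\qquad\text{if }z\in\mathsf A\text{ and }|z^*|\ge\sqrt q/2. \tag{S7}$$
The set $\mathsf A$ is symmetric and $f$ is odd. Extend $f|_{\mathsf A}$ by Kirszbraun's theorem and take the odd part. This gives a 1-Lipschitz odd map $\bar f$ that equals $f$ on $\mathsf A$.

The map $z\mapsto(z,\bar f(z))/\sqrt2$, with a zero appended if $d$ is odd, belongs to $\mathcal G_d(1)$. We drop the factor $1/\sqrt2$, which affects only constants, and call the generated law $\nu_W$. Given $W$, a sample of size $n$ from $\nu_W$ coincides with $D=(Z_i,f(Z_i))_{i\le n}$ except with probability $n\mu_q(\mathsf A^c)$.

**Step 3: the estimator misses the graph.** Let $\Pi$ be the projection onto the span of the tensors $(Z_i/|Z_i|)^{\otimes k}$. For independent uniform points $U,U'$ of the sphere, the Cauchy–Schwarz inequality for the Frobenius norm gives
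$$\mathbb E_U|\Pi U^{\otimes k}|^2\le\big(n\,\mathbb E\langle U,U'\rangle^{2k}\big)^{1/2}\le\big(n(k/q)^k\big)^{1/2}\le\tfrac1{10}.$$
Hence the set
$$\mathsf C=\{z:|z|\ge\sqrt q/2,\ |\Pi(z/|z|)^{\otimes k}|^2\le3/4\}$$
has measure at least $0.8$. Let $\Gamma$ be the graph of $f$ over $\mathsf A\cap\mathsf C$, and let $\Gamma_r$ be its open neighborhood of radius $r=\sqrt{q/k}/(24C_0)$.

Condition on $D$ and fix $y=(y_1,y_2)$. If no point of $\mathsf C$ is at distance less than $r$ from $y_1$, then $y\notin\Gamma_r$. Otherwise fix such a point $z^*$, depending only on $D$ and $y$. By (S7), $y\in\Gamma_r$ implies $|f(z^*)-y_2|<3r$.

Given $D$, the vector $f(z^*)$ is Gaussian with scalar covariance at least $(4C_0\sqrt k)^{-2}\mathrm{Id}$. A ball has its largest Gaussian measure when centered at the mean, so
$$\mathbb P(y\in\Gamma_r\mid D)\le\mu_q(|z|<\sqrt q/2)\le e^{-0.3q}.$$
If $\hat\nu_D$ denotes the estimator applied to $D$, it follows that $\mathbb E\,\hat\nu_D(\Gamma_r)\le e^{-0.3q}$.

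For each $W$, the expected $W_1$ error at $\nu_W$ is at least
$$r\,\mathbb E\big[\mu_q(\mathsf A\cap\mathsf C)-\hat\nu_D(\Gamma_r)\mid W\big]-r\,n\,\mu_q(\mathsf A^c).$$
Since $n\le e^{q/4}$, the mean of this quantity over $W$ is at least $r/2$ for large $d$. ∎

For Theorem 3(a), let $k$ be the least odd integer that is at least $4\log n/\log d$. For large $d$ we have $q/k\ge\sqrt d$, so $(q/k)^k\ge n^2\ge100n$. Since $W_1\le W_2$ and $k\le6\log n/\log d$, we obtain
$$R_n(d,\Lambda)\ge R_n(d,1)\ge c\,\frac{\log d}{\log n}.$$
For Theorem 3(b), take an odd $k\in[q/4,q/3]$. Then $(q/k)^k\ge3^{q/4}$, and Proposition S5 applies to all $n\le e^{d/10}$ when $d$ is large. ∎

### S3.4 Proofs of Corollaries 2 and 4

**Proof of Corollary 2.** By (1), $k=2/\theta_k^2-2/\theta_k+1$, and the right side is a decreasing function of $\theta_k\in(0,1]$. Thus $\theta_{\lfloor K\rfloor+1}<\varepsilon<\theta_{\lfloor K\rfloor}$. Apply Theorem 1(a) with $k=\lfloor K\rfloor+1$ and Theorem 1(b) with $k=\lfloor K\rfloor$, for arbitrarily small $\eta$. ∎

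**Proof of Corollary 4.** (a) Corollary 5 of Salmona et al. (2022) states that an $L$-Lipschitz push-forward is at total variation distance at least $\Phi(\Delta/(2L))-1/2$ from $\nu$, where $\Phi$ is the standard normal distribution function. Since $\Phi(1/2)-1/2>1/10$, the hypothesis forces $L\ge\Delta$. Now rescale Theorem 3(b) by $L$.

(b) Let $a:\mathbb R\to[0,1]$ equal 0 below $-\beta$, equal 1 above $\beta$, and be affine in between. Set
$$g(t,z_1,z_2)=a(t)\big(g_1(z_1)+m\big)+(1-a(t))\big(g_2(z_2)-m\big).$$
This generator is centered, and $d_{\rm TV}(\nu_g,\nu)\le\mu_1([-\beta,\beta])\le\beta$. Its energy is at most
$$d+\mathbb E[a'(t)^2]\;\mathbb E|2m+g_1-g_2|^2\le d+\frac{6d}{2\beta\sqrt{2\pi}}\le\frac{3d}\beta .$$
Finally, apply Theorem 1(a) with $\Lambda=\infty$, $k=\lceil6/(\beta\varepsilon^2)\rceil$ and $\eta=1/2$, and rescale by $\sqrt{3/\beta}$. The limiting risk is at most $3\theta_k^2/\beta$, which is less than $\varepsilon^2$ because $\theta_k^2<2/k$. ∎
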